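\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lik}{\mathcal{L}}
\begin{document}
\title{Gaussian Bounds for Learning Probability Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much detail can be learned about a distribution from $N$ samples? Bialek, Callan and Strong argued semiclassically that, with a free field prior, the data select their own smoothness scale and the error falls as $N^{-1/3}$. We give a short proof of this result and of its extension to higher dimensions, in a periodic box. Near the true distribution the likelihood lies between two Gaussians, and everything else is excluded by compactness and a count of histograms. The argument also gives the exact constants, and corrects the one originally found for the scale.
\end{abstract}
\maketitle

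Anyone who has drawn a histogram has had to choose the width of the bins. Wide bins hide the structure of the distribution, and narrow ones record the accidents of the sample. Can the data make this choice for us? Bialek, Callan and Strong (BCS) proposed that they can \cite{bcs}. They took the logarithm of the distribution to be a free field, integrated over its stiffness, and found that the kinetic energy and the fluctuation determinant balance at a definite scale. Their calculation uses a saddle point, a linearization and a WKB approximation, with no bounds on the errors. Here we reach the same conclusions using inequalities in place of these three steps.

We begin in one dimension, on a circle of unit length \cite{box}. The samples $x_1,\dots,x_N$ are drawn independently from a density $P(x)$. A candidate density and its prior weight are
\begin{equation}
Q=\frac{e^{-\phi}}{\int e^{-\phi}},\qquad
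\Pi_\beta(d\phi)\propto e^{-\beta\K(\phi)/2}D\phi,\qquad
\K(\phi)=\int(\partial_x\phi)^2 .
\label{prior}
\end{equation}
This is the prior of BCS after the constant mode has been integrated against their normalization constraint \cite{kinney}, and the stiffness $\beta$ is their length $\ell$. We write $\langle\cdots\rangle_\beta$ for averages over $\Pi_\beta$ and $\E$ for averages over the samples. The evidence for a given stiffness is
\begin{equation}
e^{-F(\beta)}=\langle\Lik\rangle_\beta,\qquad \Lik=\prod_{i=1}^N\frac{Q(x_i)}{P(x_i)} .
\end{equation}
Finally we give $\beta$ a prior density $p(\beta)$. The joint posterior is proportional to $\Lik\,\Pi_\beta(d\phi)\,p(\beta)d\beta$, and the estimate $Q_{\rm est}$ is the posterior mean of $Q$.

Several parts of this problem have a rigorous literature. The error exponents are known for exponential families of growing dimension \cite{barron}, and for Gaussian priors whose scale is tuned to $N$ by hand \cite{vz}. The choice of scale by the evidence has been analyzed in the white noise model, where the integrals are exactly Gaussian \cite{svz}. Closest to us is the work of Rousseau and Szab\'o \cite{rs}, who treat density estimation with truncated Gaussian series and a scale learned from the data. They determine the rate of convergence up to a slowly diverging factor. The proofs in Refs.~\cite{vz,rs} construct tests, bound metric entropies and estimate small ball probabilities, following Ref.~\cite{ggv}. We need none of these, and we know of no earlier proof of the exact limits below.

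To state the result, put
\begin{equation}
\nu=\tfrac12,\qquad A=\int\sqrt P,\qquad K=\K(\ln P),\qquad n=N^{\nu/(1+\nu)} .
\end{equation}
We keep $\nu$ as a symbol because the statement and its proof hold unchanged in $D$ dimensions, with the values of $\nu<1$ and $A$ given in Eq.~(\ref{highD}).

\emph{Theorem. Suppose that $0<K<\infty$, and that $p(\beta)\ge e^{-o(\beta)}$ as $\beta\to\infty$. Then the following limits hold in probability as $N\to\infty$. For each $s>0$,}
\begin{equation}
\frac{F(sn)}{n}\to f(s)=\tfrac12\left[Ks+(1-\nu)As^{-\nu}\right].
\label{T1}
\end{equation}
\emph{The posterior distribution of $\beta/n$ concentrates at the minimum of $f$,}
\begin{equation}
s_*=\left[\nu(1-\nu)A/K\right]^{1/(1+\nu)},
\label{T2}
\end{equation}
\emph{and the error of the estimate obeys}
\begin{equation}
\frac Nn\,4\!\int\left(\sqrt{Q_{\rm est}}-\sqrt P\right)^2\to Ks_* .
\label{T3}
\end{equation}

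For small errors, $4\int(\sqrt Q-\sqrt P)^2$ is the mean square of $\delta Q/P$. In one dimension, then, the rms relative error is proportional to $N^{-1/3}$, and the selected scale is
\begin{equation}
\ell_*=N^{1/3}\left[\frac{(1/4)\int\sqrt P}{\int(\partial_x\ln P)^2}\right]^{2/3}.
\end{equation}
This is the formula of BCS, with $1/4$ in place of their $5/8$ \cite{constant}. Nothing is assumed about $p(\beta)$ near zero, and any density with a power law tail is allowed.

We fix the additive constant in every field by $\int P\phi=0$, and write $(g,h)=\int Pgh$ and $\|g\|^2=(g,g)$. Only three standard facts about the free field will be used \cite{standard}.

(a) For some H\"older norm, the prior probability that the norm of $\phi$ exceeds $r$ is at most $Ce^{-c\beta r^2}$. Fields with bounded $\K$ are bounded in this norm. In particular $P$ is continuous and positive.

(b) There is an orthonormal basis $e_j$ of fields with $\K(e_i,e_j)=\kappa_j\delta_{ij}$, and the number of $\kappa_j\le y$ is asymptotic to $\pi^{-1}\sin(\pi\nu)Ay^\nu$. Under the prior, the coefficients of $\phi$ are independent Gaussians of variance $1/b_j$, where $b_j=\beta\kappa_j$.

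(c) For some $k$ between $n$ and $Cn$ there are $k$ disjoint bins, each of volume at least $c/k$, and functions $h_j$ equal to $1$ on the $j$th bin and $0$ on the others, with $\K(h_j)\le Ck^{1/\nu-1}$.

\noindent Here and below $c$ and $C$ are positive constants independent of $N$, and $C$ is also independent of the small parameters $\epsilon$ and $\eta$. Unless we say otherwise, bounds that involve the samples hold with probability tending to one.

Let $\phi_0$ be the field that represents $P$, and put $\psi=\phi-\phi_0$. Then $Q=Pe^{-\psi-H(\psi)}$ with $H(\psi)=\ln\int Pe^{-\psi}$, and exactly
\begin{equation}
\Lik=\exp\left[-NH(\psi)-\sqrt N\rho(\psi)\right],\qquad
\rho(\psi)=N^{-1/2}\sum_i\psi(x_i).
\end{equation}
The samples enter the exponent linearly, so the only departure from a Gaussian is in the nonrandom function $H$. On the ball $B=\{\|\psi\|_\infty\le\epsilon\}$, with $\epsilon\le1/2$, Taylor's theorem puts $H$ between $(1\pm\epsilon)\|\psi\|^2/2$. Thus
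\begin{equation}
w_{1+\epsilon}\le\Lik\le w_{1-\epsilon}\ \text{ on }B,\qquad
w_t=\exp\left[-\tfrac12tN\|\psi\|^2-\sqrt N\rho(\psi)\right].
\label{squeeze}
\end{equation}
We will integrate $w_t$, and then show that nothing outside $B$ matters.

Write $\phi_0=\sum a_je_j$ and $\rho_j=\rho(e_j)$. Completing the square in each mode gives $\langle w_t\rangle_\beta=e^{-F_t}$, where
\begin{equation}
2F_t=\sum_j\ln\left(1+\frac{tN}{b_j}\right)+(\beta K-J),\qquad
J=\sum_j\frac{(b_ja_j+\sqrt N\rho_j)^2}{b_j+tN}.
\label{gauss}
\end{equation}
In the normalized Gaussian measure $\gamma_t=e^{F_t}w_t\Pi_\beta$, the modes of $\psi$ have variances $1/(b_j+tN)$ and means
\begin{equation}
m_j=-\frac{b_ja_j+\sqrt N\rho_j}{b_j+tN}.
\label{mean}
\end{equation}
Now take $\beta=sn$ and put $c_j=tN/(b_j+tN)$. Since $(N/n)^\nu=n$, fact (b) turns sums into Euler integrals:
\begin{equation}
\frac1n\sum_j\left(\ln\Big(1+\frac{tN}{b_j}\Big),\ c_j,\ c_j^2\right)\to
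A\Big(\frac ts\Big)^\nu\big(1,\ \nu,\ \nu(1-\nu)\big).
\label{sums}
\end{equation}
The part of $J$ that involves only the $a_j$ is $\beta\sum\kappa_ja_j^2(1-c_j)=o(n)$, by dominated convergence. For the part that involves only the $\rho_j$, we have
\begin{equation}
\sum_jc_j^q\rho_j^2=\sum_jc_j^q+o(n),\qquad q=1,2.
\label{noise}
\end{equation}
Indeed, the left side is $N^{-1}\sum_{i,i'}g(x_i,x_{i'})$ with $g(x,y)=\sum c_j^qe_j(x)e_j(y)$, and its mean is $\sum c_j^q$. Distinct pairs $i<i'$ are uncorrelated, so the off-diagonal sum has variance at most $2\sum c_j^{2q}=O(n)$. The diagonal sum has variance $O(1)$, because $0\le g(x,x)\le tN\langle\phi(x)^2\rangle_\beta\le CN/n$ and $\int Pg(x,x)=O(n)$. The cross term in $J$ is then $o(n)$ by the Schwarz inequality, and
\begin{equation}
\frac{F_t(sn)}n\to\tfrac12\left[Ks+\Big(1-\frac\nu t\Big)A\Big(\frac ts\Big)^\nu\right].
\label{Ft}
\end{equation}
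At $t=1$ this is $f(s)$.

The first term of $2F_t$ in Eq.~(\ref{gauss}) is positive and decreases with $\beta$. The second increases with $\beta$, since it is the minimum over $\psi$ of $\beta\K(\phi_0+\psi)-2\ln w_t$. By monotonicity, each converges uniformly on compact intervals of $s>0$. Moreover, for any $M$ there is an $S$ such that
\begin{equation}
F_{1/2}(sn)\ge Mn\quad\text{for all }s\ge S,
\label{stiff}
\end{equation}
as we see by dropping the first term and evaluating the second at $S$.

On compact intervals of $s$ we also have $\gamma_t(B)\to1$ uniformly. The mean field $m=\sum m_je_j$ satisfies $\beta\K(m)+tN\|m\|^2=J=O(n)$. Hence $\K(m)$ is bounded and $\|m\|\to0$, which by (a) and the Arzel\`a--Ascoli theorem forces $\|m\|_\infty\to0$. The fluctuation $\psi-m$ can be made into the prior field by adding an independent centered Gaussian, so by Jensen's inequality its mean supremum is at most $C\beta^{-1/2}$. Equation (\ref{squeeze}) therefore gives $\frac12e^{-F_{1+\epsilon}}\le\langle\Lik1_B\rangle_\beta\le e^{-F_{1-\epsilon}}$, and so, uniformly on compact intervals,
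\begin{equation}
\left|\ln\langle\Lik1_B\rangle_{sn}+nf(s)\right|\le C\epsilon n .
\label{inside}
\end{equation}

What about the fields outside $B$? Fix $M$ and $\delta>0$, and consider $\beta\ge\delta n$. By (a) there is a fixed $r$ such that fields of H\"older norm above $r$ have prior probability at most $Ce^{-2Mn}$. Since $\E\Lik=1$ for every field, Markov's inequality bounds their contribution to $\int_{\delta n}^\infty d\beta\,p(\beta)\langle\Lik\rangle_\beta$ by $e^{-Mn}$ \cite{credit}. The remaining fields lie in a set that is compact in the supremum norm and independent of $N$. On this set $N^{-1/2}\rho(\psi)\to0$ uniformly, by the law of large numbers on a finite net. The continuous function $H$ is positive for $\psi\ne0$, so on the part of the set outside $B$ it exceeds a positive constant. There $\Lik\le e^{-cN}$. Altogether,
\begin{equation}
\int_{\delta n}^\infty d\beta\,p(\beta)\langle\Lik1_{B^c}\rangle_\beta\le2e^{-Mn}.
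\label{outside}
\end{equation}
The same argument applies to a single value $\beta=sn$. Taking $M>f(s)$, using Eq.~(\ref{inside}) and letting $\epsilon\to0$, we obtain Eq.~(\ref{T1}).

It remains to rule out small $\beta$, where the field is rough and no expansion can be trusted. The idea is that a soft prior spreads its predictions over too many histograms to put much weight on the right ones. Let $N_j$ be the number of samples in the $j$th bin of fact (c), and $p_j\ge c/k$ the probability of that bin under $P$. Call the counts typical if $\sum_j(N_j-Np_j)^2\le LN$. By Markov's inequality this has probability at least $1-1/L$. Since $\nu<1$ we have $k\ll\sqrt N$, so typical counts satisfy $N_j\ge cN/k$. Comparison with the volume of a ball shows that there are at most $(CLN/k)^{k/2}$ typical vectors of counts.

Decompose the prior field, up to a constant, as $\phi=\sum_{j<k}\theta_jh_j+\phi'$, with $\phi'$ orthogonal to these $h_j$ in the form $\K$. The vector $\theta$ is independent of $\phi'$, and is Gaussian with inverse covariance $\beta\K(h_i,h_j)$. By Hadamard's inequality and $n^{1+1/\nu}=N$, its density at $\beta=sn$ is at most
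\begin{equation}
\prod_{j<k}[\beta\K(h_j)]^{1/2}\le(CsN/k)^{(k-1)/2}.
\label{flat}
\end{equation}
Let $r_j$ be the $Q$-probabilities of the bins, normalized to sum to one. At fixed $\phi'$, $\ln(r_j/r_k)$ equals $-\theta_j$ plus a constant, so $d\theta=dr_1\cdots dr_{k-1}/(r_1\cdots r_k)$. The probability of given counts under $Q$ is at most their conditional probability given the total $N'=\sum N_j$. Dirichlet's integral gives
\begin{equation}
\int d\theta\;N'!\prod_{j=1}^k\frac{r_j^{N_j}}{N_j!}=\frac{N'}{N_1\cdots N_k},
\label{dirichlet}
\end{equation}
which is at most $N(Ck/N)^k$ for typical counts. Now $\E[\langle\Lik\rangle_\beta1_{\rm typical}]$ is just the prior average of the $Q$-probability of typical counts. Multiplying our three bounds, we find for large $N$ and all $s>0$ that
\begin{equation}
\E\left[\langle\Lik\rangle_{sn}1_{\rm typical}\right]\le N(CLs)^{(k-1)/2},
\label{soft}
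\end{equation}
where $C$ depends on neither $L$ nor $s$. Choose $\delta$ so that this is below $e^{-2Mn}$ for $s\le\delta$. Then $\int_0^{\delta n}d\beta\,p(\beta)\langle\Lik\rangle_\beta\le e^{-Mn}$, with probability at least $1-1/L-o(1)$.

We can now integrate over the stiffness. Take $M=f(s_*)+1$ and fix a small $\eta>0$. The interval $|s-s_*|\le\epsilon$ has prior weight $e^{-o(n)}$, so by Eq.~(\ref{inside}) the total evidence is at least $e^{-n[f(s_*)+C\epsilon]}$. By Eqs.~(\ref{stiff}), (\ref{outside}) and (\ref{soft}), everything except $\{\delta\le s\le S,\ \psi\in B\}$ contributes at most $4e^{-Mn}$. On $[\delta,S]$ we use Eq.~(\ref{inside}) again, together with the fact that $s_*$ is the unique minimum of $f$. If $\epsilon$ is small enough compared with $\eta$, it follows that
\begin{equation}
\text{Posterior}\big(|s-s_*|\le\eta,\ \psi\in B\big)\ge1-e^{-cn}.
\label{good}
\end{equation}
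Since $L$ is arbitrary, this proves the concentration at Eq.~(\ref{T2}).

The same bounds determine the error. Fix $s$ with $|s-s_*|\le\eta$, put $t=1-\epsilon$, and let $\langle\cdots\rangle_B$ be the posterior average given $s$ and $\psi\in B$. By Eqs.~(\ref{squeeze}), (\ref{Ft}) and (\ref{inside}), this conditional posterior is at most $e^{C\epsilon n}\gamma_t$. Jensen's inequality then gives, for any function $X$ of the field,
\begin{equation}
\langle X\rangle_B\le C\epsilon n+\ln\int e^Xd\gamma_t .
\end{equation}
For $X=tN\|\psi\|^2/4$ the last term is $F_t-F_{t/2}=O(n)$, so $\langle\|\psi\|^2\rangle_B\le Cn/N$. For $X=tN(g,\psi-m)$ with $g=\langle\psi\rangle_B-m$, the left side is $tN\|g\|^2$ and the last term is at most half of this, so $\|g\|^2\le C\epsilon n/N$. On $B$ we have $\|Q/P-1+\psi\|\le C\epsilon\|\psi\|$. Together these give
\begin{equation}
\left\|\langle Q\rangle_B/P-1+m\right\|\le C\sqrt{\epsilon n/N}.
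\label{near}
\end{equation}

Let $m_*$ be the field in Eq.~(\ref{mean}) with $s=s_*$, $t=1$ and the $a_j$ set to zero. By Eqs.~(\ref{sums}) and (\ref{noise}),
\begin{equation}
(N/n)\|m_*\|^2\to\nu(1-\nu)As_*^{-\nu}=Ks_* .
\end{equation}
In passing from $m$ to $m_*$ we drop a term whose squared norm is $o(n/N)$, as in the evaluation of $J$, and change each denominator by a factor $1+O(\epsilon+\eta)$. Thus Eq.~(\ref{near}) holds with $m_*$ in place of $m$ and $\sqrt\epsilon+\eta$ in place of $\sqrt\epsilon$, uniformly in $s$. Averaging over $s$, it holds also for $\bar Q$, the posterior mean given the event in Eq.~(\ref{good}). Finally, $\bar Q/P=1+O(\epsilon)$ uniformly, so
\begin{equation}
4\int(\sqrt{\bar Q}-\sqrt P)^2=[1+O(\epsilon)]\,\|\bar Q/P-1\|^2,
\end{equation}
while $\int(\sqrt{Q_{\rm est}}-\sqrt{\bar Q})^2\le\int|Q_{\rm est}-\bar Q|\le2e^{-cn}$. Letting $\epsilon\to0$ and then $\eta\to0$ gives Eq.~(\ref{T3}), and the theorem is proved.

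The classical solution has played no role. BCS also give formulas for its pointwise error and for the fluctuations around it, however, and these can be proved directly as well. For this purpose take $D=1$, $\ln P\in C^2$, and any nonrandom $\ell$ with $\ell_0\le\ell\le\ell_1N^{1/3}$, where $\ell_0,\ell_1>0$ are fixed. The classical density $Q_{\rm cl}=Pe^{-\chi}$ minimizes $\frac\ell2\K(\phi)-\sum\ln Q(x_i)$, which is strictly convex and coercive in $\phi$. It obeys
\begin{equation}
-\ell\chi''+NP(1-e^{-\chi})=NP-\sum_i\delta(x-x_i)-\ell(\ln P)'' .
\label{motion}
\end{equation}
Let $u$ solve the linearized equation, with $u$ in place of $1-e^{-\chi}$ \cite{silverman}. We claim that, uniformly in $x$,
\begin{equation}
\E u=-\frac{\ell\,[(\ln P)''+o(1)]}{NP},\qquad
{\rm Var}\,\chi\sim{\rm Var}\,u\sim2\,\E(\chi-u)\sim\frac1{4\sqrt{NP\ell}} .
\label{point}
\end{equation}
These are the systematic and random errors found by BCS, with the sign of the first corrected, together with the shift that linearization omits.

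The Green's function $G=(-\ell\partial_x^2+NP)^{-1}$ is positive. The operator $Th=G(NPh)$ satisfies $T1=1$ and $Th=h+\ell Gh''$, so $Th\to h$ uniformly for smooth $h$, and hence for continuous $h$. This gives $\E u=-(\ell/N)T[(\ln P)''/P]$ its stated form. If $G_x$ is the Green's function with $P$ frozen at $P(x)$, then
\begin{equation}
G(x,y)-G_x(x,y)=N\int dz\,G_x(x,z)[P(x)-P(z)]G(z,y).
\end{equation}
The product of the first two factors in the integral is $O(1/N)$, and $N\int dz\,G(z,y)\le1/\min P$. Therefore
\begin{equation}
G(x,y)=\frac{\xi}{2\ell}e^{-|x-y|/\xi}+O(1/N),\qquad \xi=\sqrt{\ell/NP(x)} .
\end{equation}
Since $u-\E u=1-\sum_iG(x,x_i)$, its variance is $N\int PG^2-1/N\sim\xi/4\ell$, as claimed.

Put $\sigma=(N\ell)^{-1/4}$. The equations for $u$ and $\chi$ bound both functions, and their slopes, by a power of $N$. Bernstein's inequality on a grid of polynomial size thus gives $\|u\|_\infty\le\sigma\ln N$, outside an event whose probability is smaller than any power of $1/N$ and which does not affect the moments. The delta functions cancel in the difference $v=\chi-u$, which obeys $-\ell v''=NP(e^{-\chi}-1+u)$. At the maximum of $v$ the right side is nonnegative, so there $v\le-u-\ln(1-u)\le u^2$. The same equation reads $v=T(e^{-\chi}-1+\chi)\ge0$. Hence $0\le v\le\sigma^2\ln^2N$, so $\chi$ has the same asymptotic variance as $u$, and $\E v=\frac12T(\E u^2)+o(\sigma^2)$. This proves Eq.~(\ref{point}).

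The Occam factor $R$ is defined by $\langle\prod Q(x_i)\rangle_\ell=R\,e^{-\ell\K(\ln Q_{\rm cl})/2}\prod Q_{\rm cl}(x_i)$. Shifting the field by the classical solution and using Eq.~(\ref{motion}) gives exactly
\begin{equation}
R=\left\langle\exp\left[-N\min_{z}\int Q_{\rm cl}\,(e^{-\phi-z}-1+\phi+z)\right]\right\rangle_\ell ,
\end{equation}
where $z$ is a constant. The integrand is nonnegative and $Q_{\rm cl}/P\to1$ uniformly, so we may replace $Q_{\rm cl}$ by $P$ at the cost of a factor $1\pm\epsilon$ in $N$. The minimum is then $H(\phi)$. For a lower bound on $R$, restrict to $\|\phi\|_\infty\le\epsilon$ and use $H\le(1+\epsilon)\|\phi\|^2/2$. This gives the determinant in Eq.~(\ref{gauss}), times the probability of the ball under a centered Gaussian of smaller covariance than $\Pi_{\ell_0}$. By Anderson's inequality that probability stays bounded away from zero.

For an upper bound, cut the circle into $k=\lceil L^{-1}\sqrt{N/\ell}\,\rceil$ equal arcs. We only decrease $H$ if we replace $P$ by its minimum $P_j$ on each arc, choose $z$ separately on each arc, and omit the last arc. On the others, the increments of the Brownian bridge $\phi$ have density at most $\sqrt k$ relative to those of Brownian motion, for which the arcs are independent. On each arc $\phi$ is then a constant plus $(k\ell)^{-1/2}W$, with $W$ a standard Brownian motion on $[0,1]$ and $\bar W=\int W$. As $k\ell\to\infty$, bounded convergence shows that the arc contributes, uniformly in $j$, a factor tending to
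\begin{equation}
\left\langle e^{-\frac12\omega_j^2\int(W-\bar W)^2}\right\rangle
=\prod_{q\ge1}\Big(1+\frac{\omega_j^2}{\pi^2q^2}\Big)^{-1/2}
=\Big(\frac{\omega_j}{\sinh\omega_j}\Big)^{1/2},
\end{equation}
where $\omega_j=L\sqrt{P_j}$. Thus $-\ln\langle e^{-NH}\rangle_\ell\ge\frac k2[L\int\sqrt P-\ln(CL)]$ for large $N$. As $L\to\infty$ and $\epsilon\to0$ the two bounds meet, and we recover the result of BCS,
\begin{equation}
-\ln R\sim\tfrac12\sqrt{N/\ell}\int\sqrt{P} .
\end{equation}

What changes in $D$ dimensions? On the unit torus we take $\K(\phi)=\int\phi(-\nabla^2)^\alpha\phi$, for any real $\alpha>D/2$, and the stiffness is $\beta=\ell^{2\alpha-D}$. The proof of the theorem used only facts (a)--(c) and $\nu<1$, so it is enough to check these. The Fourier series of the covariance bounds $\beta\langle[\phi(x)-\phi(y)]^2\rangle_\beta$ by $C|x-y|^{2\tau}$ for $0<\tau<\min(1,\alpha-D/2)$. This gives (a), by the theorems of Kolmogorov and Fernique and the Schwarz inequality. Fact (b) is Weyl's law \cite{standard}, with
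\begin{equation}
\nu=\frac D{2\alpha},\qquad
A=\frac{\pi}{\sin\pi\nu}\,\frac{V_D}{(2\pi)^D}\int P^\nu ,
\label{highD}
\end{equation}
where $V_D$ is the volume of the unit ball. For (c), take $k=\lceil n^{1/D}\rceil^D$ and scale a fixed smooth bump, equal to one on a central cube, into each cell of a lattice of spacing $k^{-1/D}$. Its energy is of order $k^{2\alpha/D-1}$. So Eqs.~(\ref{T1})--(\ref{T3}) hold with $n=N^{D/(2\alpha+D)}$, and the selected scale, the smoothing length $\xi_*\propto(s_*n/N)^{1/2\alpha}$ and the error behave as
\begin{equation}
\ell_*\propto N^{D/(4\alpha^2-D^2)},\qquad
\xi_*\propto N^{-1/(2\alpha+D)},\qquad
(\delta Q/P)_{\rm rms}\propto N^{-\alpha/(2\alpha+D)} .
\end{equation}
All three exponents are those predicted by BCS.

Why is so little needed? The stiffness that the data select grows with $N$, and it is of the same order $n$ as the logarithm of the evidence. A fixed compact set of fields therefore carries all the weight that matters, and on such a set the law of large numbers is enough to make the theory Gaussian. The only competition comes from much softer priors. These are penalized by a fixed factor for each of roughly $n$ bins, which is the Occam factor in its most elementary form.

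\begin{thebibliography}{99}
\bibitem{constant}
The difference can be traced in the semiclassical action. In units of $\sqrt{N/\ell}\int\sqrt P$, the determinant contributes $1/2$ and the kinetic energy of the noise contributes $1/8$, for a total of $5/8$. The sum of the error field over the samples contributes a further $-3/8$. The exponents are unaffected.
\end{thebibliography}

\end{document}
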